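\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vv}{\mathbf{v}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\allowdisplaybreaks

\title{\bf Local Swap Stability in Schelling Games on Graphs:\\ Non-Existence and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a swap Schelling game, agents of $k$ types occupy all nodes of a graph, and each of them wants as large a fraction of her neighbors as possible to share her type. It is known that equilibria need not exist, and that their existence is NP-complete to decide, when any two agents may swap positions. We prove that, for every $k\geq 2$ and without stubborn agents, both facts remain true on general graphs when only \emph{adjacent} agents may swap. This gives a negative answer to the question of Bil\`o, Bil\`o, Lenzner and Molitor whether such local equilibria always exist. Moreover, we show that it is NP-hard to distinguish games that have no local equilibrium from games that have an assignment in which no group of agents, of any size, can exchange positions to the strict benefit of all its members.
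\end{abstract}

\section{Introduction}
Residential segregation can arise from individual choices alone. \citet{S69,S71} illustrated this with a model in which agents of two types live on a line or a grid, and relocate when too few of their neighbors resemble them. In the game-theoretic versions of this model \citep{CLM18,Echzell19,Elkind19}, the locations are the nodes of an arbitrary graph, called the topology, and an agent relocates only if this raises her utility. The first question about such a game is whether it has a state in which nobody relocates.

\citet{AEGV20} examined this question for swap games. In these games there are no empty nodes, the utility of an agent is the fraction of her neighbors who have her type, and two agents trade places when both gain. For every number of types $k\geq 2$, they showed that an equilibrium may fail to exist, already on a tree, and that deciding existence is NP-complete. Their reduction uses stubborn agents, whose positions are fixed in the input. \citet{KBFN22} subsequently proved hardness for two types without stubborn agents.

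These results allow two agents to swap no matter how far apart they are. Following a suggestion of Schelling, \citet{BBLM20} studied the \emph{local} game, in which only neighbors may swap. Local equilibria are easier to attain: for instance, Bil\`o \emph{et al.}~showed that they exist on every tree, for any number of types, and can be found there in polynomial time. In particular, the counterexamples of Agarwal \emph{et al.}~all admit local equilibria. Bil\`o \emph{et al.}~asked whether local equilibria exist on all graphs, and whether local swap dynamics always converge. They reported simulations suggesting a positive answer to both questions.

\subsection{Our Contribution}
We answer both questions in the negative. For every $k\geq 2$, we construct a game with $k$ types and no stubborn agents that has no local equilibrium (Theorem~\ref{thm:non-existence}). In this game, local swap dynamics run forever, whatever the initial assignment and the order of the swaps.

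We then show that, again for every $k\geq 2$ and without stubborn agents, it is NP-hard to tell apart games with no local equilibrium and games with a \emph{strong} equilibrium, that is, an assignment in which no group of agents can all strictly gain by exchanging their positions (Theorem~\ref{thm:hardness}). Hence, existence is NP-hard to decide for every stability notion between these two. This includes the hardness results of \citet{AEGV20} and \citet{KBFN22} for swap games as special cases, and shows that deciding the existence of a local equilibrium is NP-complete. The reduction also gives W[1]-hardness with respect to the number of agents outside the largest type (Corollary~\ref{cor:hardness}).

Our topologies have diameter two and nodes of very different degrees, and in our games one type is much larger than all the others. The sizes of $k-2$ of the types can be prescribed arbitrarily. The results cannot be extended to trees, or to graphs whose degrees differ by at most one, since local equilibria always exist on these graphs \citep{BBLM20}.

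\subsection{Further Related Work}
Our reduction follows the outline of that of \citet{AEGV20}: some agents either settle on a clique of the input graph or are driven into a gadget without a stable state, and auxiliary nodes are used to control degrees. The idea of doing without stubborn agents by forcing certain nodes to have a given type in every equilibrium appears in the work of \citet{KBFN22}. What is new here is a gadget and a forcing argument that use only swaps along edges, and that work wherever the agents of the remaining $k-2$ types are placed.

Jump games and swap games are treated together by \citet{AEGISV21}, and swap games with single-peaked utilities by \citet{BBLM22}. The complexity of welfare objectives is studied by \citet{BSV21} and, with the size of a type as a parameter, by \citet{DEG22}. Moves of bounded distance have also been considered in network allocation games \citep{DESV26}, where agents have no types and may jump to empty nodes.

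\section{Preliminaries}\label{sec:prelim}
We use the model of \citet{AEGV20} with strategic agents only, and write $[m]=\{1,\dots,m\}$. A \emph{$k$-swap game} consists of $n$ agents, divided into non-empty \emph{types} $T_1,\dots,T_k$, and a connected simple graph $G=(V,E)$ with $n$ nodes, the \emph{topology}. We denote the degree of a node $w$ by $d(w)$, and the set consisting of $w$ and its neighbors by $N[w]$. An \emph{assignment} $\vv=(v_1,\dots,v_n)$ places the agents on distinct nodes. The utility $u_i(\vv)$ of agent $i$ is the number of neighbors of $v_i$ that are occupied by agents of her type, divided by $d(v_i)$.

A swap of the positions of two agents is \emph{profitable} if it strictly increases the utility of both. An assignment $\vv$ is
\begin{itemize}
\item a \emph{local equilibrium} if no two agents on adjacent nodes have a profitable swap;
\item an \emph{equilibrium} if no two agents have a profitable swap;
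\item a \emph{strong equilibrium} if there is no assignment $\vv'\neq\vv$ such that $u_i(\vv')>u_i(\vv)$ for every agent $i$ with $v'_i\neq v_i$.
\end{itemize}
Every strong equilibrium is an equilibrium, and every equilibrium is a local equilibrium.

We call the agents of $T_1$ \emph{red}, those of $T_2$ \emph{blue}, and all others \emph{gray}. The number of gray agents is denoted by $e$; thus $e=0$ when $k=2$. Given an assignment, each node takes the color of its occupant. For $W\subseteq V$, let $\rho(W)$ be the number of red nodes in $W$, and let $\nu(W)$ be the number of non-blue nodes in $W$, so that $\rho(W)\leq\nu(W)\leq\rho(W)+e$. For each node $w$, define
$$
\lo(w)=\frac{\rho(N[w])-1}{d(w)}
\qquad\text{and}\qquad
\hi(w)=\frac{\nu(N[w])}{d(w)}.
$$
Note that $\lo(w)<\hi(w)$. The following criterion adapts the two-type characterization of \citet[Lemma~2.1 in the arXiv version]{BBLM20} to the presence of gray agents.

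\begin{lemma}\label{lem:swap}
Let $x$ be a red node and let $y$ be a blue neighbor of $x$. Swapping their occupants is profitable if and only if $\lo(y)>\lo(x)$ and $\hi(y)>\hi(x)$. In particular, it is profitable if $\lo(y)\geq\hi(x)$.
\end{lemma}

\begin{proof}
Each of $N[x]$ and $N[y]$ contains both $x$ and $y$, so the swap does not change the number of nodes of any color in these sets. Hence, the utility of the red agent changes from $\lo(x)$ to $\lo(y)$, and that of the blue agent changes from $1-\hi(y)$ to $1-\hi(x)$. If $\lo(y)\geq\hi(x)$, then $\hi(y)>\lo(y)\geq\hi(x)>\lo(x)$, so both agents gain.
\end{proof}

\section{Existence of Local Equilibria}
Our first theorem shows that restricting swaps to neighbors does not guarantee stability.

\begin{theorem}\label{thm:non-existence}
Let $k\geq 2$, and let $n_3,\dots,n_k$ be positive integers (the list is empty if $k=2$). There is a $k$-swap game with only strategic agents, with $|T_\ell|=n_\ell$ for all $\ell\geq 3$, and with a topology of diameter two, that has no local equilibrium.
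\end{theorem}

We first explain the idea for $k=2$. The central part of the topology consists of four sets of nodes $X$, $S_1$, $P$, $S_0$, where consecutive sets are completely joined. The rest of the topology forces $P$ to contain agents of both colors, and sets the utility that each of the four sets offers. The set $S_1\cup P$ is a clique, and its degrees are chosen so that a red and a blue agent always have opposite strict preferences between $S_1$ and $P$. Thus, $S_1$ must be monochromatic. If $S_1$ is red, it draws red agents into $X$. These agents are not adjacent to $P$, so $P$ becomes less attractive, and red agents move from $P$ to $S_0$. They are in turn not adjacent to $S_1$, which therefore becomes blue. If $S_1$ is blue, each of these steps is reversed, and $S_1$ becomes red.

For $k\geq 3$, a gray agent counts as a stranger for both colors, so the two preferences need no longer be opposite, and $S_1$ may be mixed. We therefore replace $S_1$ by a chain $S_1,\dots,S_m$ that is too long for the gray agents to disturb all of its members.

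\begin{proof}[Proof of Theorem~\ref{thm:non-existence}]
Let $e=n_3+\dots+n_k$, and set
$$
m=2e+1,\qquad g=2e+3,\qquad h=4g,\qquad s_a=(m+1-a)h\quad\text{for } 0\leq a\leq m+1,
$$
$$
\sigma=(e+2)+g+\sum_{a=0}^{m}s_a.
$$
We define a game $\calG(H,t)$ for every graph $H$, with node set $U$, and every integer $t>\sigma$. Note that $t>s_{m-1}+s_m=3h$. The present theorem only needs $U=\varnothing$; the general case is used for Theorem~\ref{thm:hardness}.

\medskip
\noindent{\bf Nodes and agents.}
The nodes are divided into five \emph{layers} $A,B,C,\Gamma,K$, in this order.
\begin{itemize}
\item $A$ is the disjoint union of sets $A_0,\dots,A_m$ and $A_U$, where $|A_0|=2t(t-2)$, $|A_a|=s_a$ for $a\in[m]$, and $|A_U|=s_0$. Let $M=|A|+t+e$.
\item $B$ has $e+2$ nodes.
\item $C$ is the disjoint union of sets $P$, $S_0,\dots,S_m$, $X$ and $U$, where $|P|=M+1$, $|S_a|=s_a$, and $|X|=g$.
\item $\Gamma$ is the disjoint union of sets $\Gamma_{ij}$, $1\leq i<j\leq 3M$, of $M$ nodes each. Let $L=|A|+|B|+|C|+|\Gamma|$ and $D=tM^2L$. Note that $D\geq 4t$.
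\item $K$ is the disjoint union of sets $K_1,\dots,K_{3M}$ of $tMD$ nodes each.
\end{itemize}
There are $|A|+t$ red agents, and $n_\ell$ agents of type $T_\ell$ for each $\ell\geq 3$. All remaining agents are blue. Hence, exactly $M$ agents are not blue, and $P$ contains a blue node in every assignment.

\medskip
\noindent{\bf Edges.}
To \emph{join} two sets means to add all edges between them.
\begin{enumerate}
\item The set $A\cup B$ is a clique. We join $B$ to $C$, $A_U$ to $U$, and $A_a$ to $S_a$ for $0\leq a\leq m$.
\item Any two nodes of $C\setminus X$ are adjacent, with two exceptions: there are no edges between $S_{a-1}$ and $S_a$ for $a\in[m]$, and $U$ induces the graph $H$. We also join $X$ to $S_m$.
\item Each of $\Gamma$ and $K$ is a clique. We join $\Gamma$ to $A\cup B\cup C$, and each $\Gamma_{ij}$ to $K_i\cup K_j$.
\item We give each node of $A\cup B\cup C$ as many neighbors in $K$ as it needs to reach the following degree.
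\begin{center}
\begin{tabular}{lcccccc}
\toprule
node in & $A$ & $B$ & $X$ & $S_1\cup\dots\cup S_m$ & $P\cup U$ & $S_0$\\
\midrule
degree & $L$ & $ML$ & $2gD/t$ & $D-1$ & $D$ & $2tD$\\
\bottomrule
\end{tabular}
\end{center}
All nodes of $P$ receive the same set $Z\subseteq K$. For $a\in[m]$, all nodes of $S_a$ receive the set $Z\cup Z_a$, where $Z,Z_1,\dots,Z_m$ are pairwise disjoint. The other choices are arbitrary.
\end{enumerate}
Step 4 can be carried out. Before it, every node of $A\cup B\cup C$ has degree less than $L$, and all target degrees are integers between $L$ and $2tD\leq|K|$. Also before it, for $a\in[m]$, the degree of a node of $P$ exceeds that of a node of $S_a$ by at least $s_{a-1}-s_a-g=3g$, so the nodes of $S_a$ need at least $|Z|$ further neighbors. Finally, $Z,Z_1,\dots,Z_m$ use at most $(m+1)D\leq|K|$ nodes.

We record three properties of the topology.
\begin{itemize}
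\item[(P1)] For any two nodes $x,x'$, some set $\Gamma_{ij}$ is contained in $N[x]\cap N[x']$. In particular, the topology has diameter two.
\item[(P2)] If $x$ is in a later layer than $y$, then $d(x)\geq M d(y)$. Indeed, the degrees are $L$ in $A$, $ML$ in $B$, between $M^2L$ and $2tD$ in $C$, equal to $2tMD+L-1\leq 3tMD-1$ in $\Gamma$, and at least $3tM^2D-1$ in $K$.
\item[(P3)] Every $p\in P$ has $N[p]=B\cup(C\setminus X)\cup\Gamma\cup Z$. For $a\in[m]$ and $w\in S_a$, we have
$$
N[w]=
\begin{cases}
\big(N[p]\setminus(S_{a-1}\cup S_{a+1})\big)\cup A_a\cup Z_a & \text{if } a<m,\\
\big(N[p]\setminus S_{m-1}\big)\cup X\cup A_m\cup Z_m & \text{if } a=m.
\end{cases}
$$
\end{itemize}

\medskip
\noindent{\bf The structure of a local equilibrium.}
Suppose that $\vv$ is a local equilibrium of $\calG(H,t)$. The next four lemmas refer to this assignment. The first one shows that the red agents are confined to the first three layers.

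\begin{lemma}\label{lem:layers}
No node of $\Gamma\cup K$ is red, and no node of $A\cup B$ is blue.
\end{lemma}

\begin{proof}
We use the following observation.
\begin{quote}
$(\ast)$ A blue node $y$ with at least two red neighbors has no red neighbor in a later layer than its own.
\end{quote}
Indeed, for such a neighbor $x$, property (P2) would give $\lo(y)\geq 1/d(y)\geq M/d(x)\geq\hi(x)$, and the swap would be profitable by Lemma~\ref{lem:swap}.

Suppose that $x\in K$ is red. Let $x'$ be any other red node, and choose $\Gamma_{ij}$ as in (P1). Apart from $x$, there are only $M-1$ non-blue nodes, so $\Gamma_{ij}$ contains a blue node. This node violates $(\ast)$. Hence, $K$ has no red node.

Next, let $p\in P$ be blue. All red nodes outside $N[p]$ are in $A\cup X$, so $p$ has at least $t-g\geq 2$ red neighbors. Since $p$ is adjacent to all of $\Gamma$, it follows from $(\ast)$ that $\Gamma$ has no red node.

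Consequently, $C$ contains at least $t-|B|\geq 2$ red nodes. They are adjacent to all of $B$, so by $(\ast)$ no node of $B$ is blue. Then $B$ contains at least $|B|-e=2$ red nodes. They are adjacent to all of $A$, so by $(\ast)$ no node of $A$ is blue.
\end{proof}

By Lemma~\ref{lem:layers}, exactly $t+e$ nodes outside $A$ are non-blue, and at least $t$ nodes of $B\cup C$ are red. Therefore, for every $p\in P$,
\begin{equation}\label{eq:pool}
t-\rho(X)\ \leq\ \rho(N[p])\ \leq\ \nu(N[p])\ \leq\ t+e-\rho(X).
\end{equation}
For $a\in[m]$, $w\in S_a$ and $p\in P$, let
$$
\Delta_a=\rho(N[w])-\rho(N[p])
\qquad\text{and}\qquad
\Delta'_a=\nu(N[w])-\nu(N[p]).
$$
By (P3), these integers do not depend on the choice of $w$ and $p$. Since there are $e$ gray agents, $|\Delta_a-\Delta'_a|\leq e$. Since $Z_a$ has no red node,
\begin{equation}\label{eq:delta}
\Delta_a=
\begin{cases}
\rho(A_a)-\rho(S_{a-1})-\rho(S_{a+1}) & \text{if } a<m,\\
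\rho(A_m)-\rho(S_{m-1})+\rho(X) & \text{if } a=m.
\end{cases}
\end{equation}
We say that a set of nodes is \emph{on} if it has no blue node, and \emph{off} if it has no red node. Each of $S_0,\dots,S_m,X$ has more than $e$ nodes. Such a set therefore has a red node if it is on, has a blue node if it is off, and cannot be both on and off.

\begin{lemma}\label{lem:sharp}
Suppose that $P$ has a red node, and let $a\in[m]$. If $\Delta_a,\Delta'_a\geq 0$, then $S_a$ is on. If $\Delta_a,\Delta'_a\leq -1$, then $S_a$ is off.
\end{lemma}

\begin{proof}
For all integers $c,c'$ with $0<c<D$, we have
\begin{equation}\label{eq:tie}
\frac{c'}{D-1}>\frac{c}{D}\quad\text{if } c'\geq c,
\qquad\text{and}\qquad
\frac{c'}{D-1}<\frac{c}{D}\quad\text{if } c'\leq c-1.
\end{equation}
Let $w\in S_a$ and $p\in P$, so that $d(w)=D-1$ and $d(p)=D$. By~\eqref{eq:pool}, both $\rho(N[p])-1$ and $\nu(N[p])$ lie between $t-g-1>0$ and $t+e<D$, so either can be used as $c$ in~\eqref{eq:tie}.

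If $\Delta_a,\Delta'_a\geq 0$, we obtain $\lo(w)>\lo(p)$ and $\hi(w)>\hi(p)$. Choosing $p$ red, we see from Lemma~\ref{lem:swap} that $w$ is not blue. If $\Delta_a,\Delta'_a\leq-1$, we obtain $\lo(p)>\lo(w)$ and $\hi(p)>\hi(w)$. Choosing $p$ blue, we see that $w$ is not red.
\end{proof}

\begin{lemma}\label{lem:loop}
Suppose that $P$ has a red node. Then the following statements hold.
\begin{itemize}
\item[(i)] For every $a\in[m]$, if $S_{a-1}$ is off then $S_a$ is on, and if $S_{a-1}$ is on then $S_a$ is off.
\item[(ii)] If $S_m$ is on then $X$ is on, and if $S_m$ is off then $X$ is off.
\item[(iii)] If $X$ is on then $S_0$ is on, and if $X$ is off then $S_0$ is off.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Part (i).}
By Lemma~\ref{lem:layers}, $s_a-e\leq\rho(A_a)\leq s_a$. If $S_{a-1}$ is off, then~\eqref{eq:delta} gives
$$
\Delta_a\geq(s_a-e)-s_{a+1}=h-e\geq e;
$$
this includes the case $a=m$, as $s_{m+1}=0$. If $S_{a-1}$ is on, then~\eqref{eq:delta} gives
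$$
\Delta_a\leq s_a-(s_{a-1}-e)+g=e-3g\leq-e-1.
$$
Since $|\Delta_a-\Delta'_a|\leq e$, Lemma~\ref{lem:sharp} yields the claim in both cases.

\medskip
\noindent{\bf Part (ii).}
Let $w\in S_m$ and $x\in X$. By~\eqref{eq:pool} and~\eqref{eq:delta},
$$
\rho(N[w])\geq\big(t-\rho(X)\big)+(h-e)-2h+\rho(X)=t-h-e.
$$
Since $w$ has exactly $h$ neighbors in $A$, we also have $\nu(N[w])\leq t+e+h$. As $t>3h\geq 2(h+e+1)$ and $D\geq 4$, it follows that
$$
\lo(w)\geq\frac{t}{2D}
\qquad\text{and}\qquad
\hi(w)\leq\frac{3t}{2(D-1)}\leq\frac{2t}{D}.
$$
The node $x$ has degree $2gD/t$, and its neighbors outside $\Gamma\cup K$ are exactly the nodes of $B\cup S_m$.

If $S_m$ is on, then $B\cup S_m$ has no blue node, so $\rho(N[x])\geq|B|+h-e=h+2$. Hence,
$$
\lo(x)\geq\frac{ht}{2gD}=\frac{2t}{D}\geq\hi(w).
$$
Choosing $w$ red, we see from Lemma~\ref{lem:swap} that $x$ is not blue.

If $S_m$ is off, then every non-blue node of $N[x]$ is $x$ itself, lies in $B$, or is gray. Hence, $\nu(N[x])\leq 1+(e+2)+e=g$, and $\hi(x)\leq t/(2D)\leq\lo(w)$. Choosing $w$ blue, we see that $x$ is not red.

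\medskip
\noindent{\bf Part (iii).}
Let $w\in S_0$ and $p\in P$. The neighbors of $w$ in $A$ are the $2t(t-2)$ nodes of $A_0$, and $d(w)=2tD$. Hence,
$$
\lo(w)\geq\frac{2t(t-2)-e-1}{2tD}\geq\frac{t-3}{D}
\qquad\text{and}\qquad
\hi(w)\leq\frac{2t(t-2)+t+e}{2tD}\leq\frac{t-1}{D}.
$$
If $X$ is on, then $\rho(X)\geq g-e=e+3$, and~\eqref{eq:pool} gives $\hi(p)\leq(t-3)/D\leq\lo(w)$. Choosing $p$ red, we see that $w$ is not blue. If $X$ is off, then~\eqref{eq:pool} gives $\lo(p)\geq(t-1)/D\geq\hi(w)$. Choosing $p$ blue, we see that $w$ is not red.
\end{proof}

\begin{lemma}\label{lem:escape}
The set $P$ has no red node, and $\rho(U)\geq t-\sigma$.
\end{lemma}

\begin{proof}
Suppose that $P$ has a red node. For $a\in[m]$, let $W_a$ be the symmetric difference of $N[w]$ and $N[p]$, where $w\in S_a$ and $p\in P$. By (P3), a node of $S_j$ can belong to $W_a$ only if $a\in\{j-1,j+1\}$, and any other node belongs to at most one of the sets $W_a$. The $e$ gray nodes thus meet at most $2e<m$ of these sets, so some $W_a$ has no gray node. For this $a$ we have $\Delta_a=\Delta'_a$, and by Lemma~\ref{lem:sharp} the set $S_a$ is on or off.

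Applying Lemma~\ref{lem:loop}(i) $m-a$ times, we find that $S_m$ is on or off. By parts (ii) and (iii), $S_0$ is in the same state as $S_m$. Since $m$ is odd, $m$ further applications of part (i) show that $S_m$ is also in the opposite state, which is impossible.

Hence, $P$ has no red node. At least $t$ nodes of $B\cup C$ are red, and $B\cup X\cup S_0\cup\dots\cup S_m$ has only $\sigma$ nodes. So at least $t-\sigma$ red nodes lie in $U$.
\end{proof}

Finally, take $U=\varnothing$ and $t=\sigma+1$. By Lemma~\ref{lem:escape}, a local equilibrium would satisfy $\rho(U)\geq 1$. Therefore, this game has no local equilibrium.
\end{proof}

Lemma~\ref{lem:escape} says that $\calG(H,t)$ can be locally stable only if many red agents stay in $H$. We now use this to prove hardness. In the {\sc Clique} problem, we are given a graph $H_0$ and an integer $\lambda$, and ask whether $H_0$ has $\lambda$ pairwise adjacent nodes. This problem is NP-complete \citep{K72}, and W[1]-hard when parameterized by $\lambda$ \citep{DF95}. We may assume that $2\leq\lambda\leq|V(H_0)|$.

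\begin{theorem}\label{thm:hardness}
Fix $k\geq 2$ and positive integers $n_3,\dots,n_k$. Given an instance $\langle H_0,\lambda\rangle$ of {\sc Clique}, one can construct in polynomial time a $k$-swap game with only strategic agents, with $|T_\ell|=n_\ell$ for all $\ell\geq 3$, and with a topology of diameter two, such that
\begin{itemize}
\item[(i)] if $H_0$ has a clique of size $\lambda$, then the game has a strong equilibrium;
\item[(ii)] if $H_0$ has no clique of size $\lambda$, then the game has no local equilibrium.
\end{itemize}
Moreover, only $O(\lambda^4)$ agents lie outside the largest type.
\end{theorem}

\begin{proof}
We keep the notation from the proof of Theorem~\ref{thm:non-existence}, and set
$$
\mu=s_0+e,\qquad b=\lambda\mu+\sigma,\qquad t=\lambda b+2.
$$
Let $H$ be obtained from $H_0$ by replacing every node with a clique of $b$ nodes, called a \emph{block}, and joining two blocks whenever the corresponding nodes of $H_0$ are adjacent. Since $t>\sigma$, the game $\calG(H,t)$ is defined, and this is the game we output.

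As $e$ is fixed, $t=O(\lambda^2)$ and $M=O(t^2)=O(\lambda^4)$. All layers have size polynomial in $M$ and $|U|$, so the construction takes polynomial time. The blue type is the largest, and $M$ agents lie outside it.

\medskip
\noindent{\bf Part (i).}
A clique of size $\lambda$ in $H_0$ gives a clique $Q\subseteq U$ of size $\lambda b=t-2$. Let $\vv$ place the gray agents on $e$ nodes of $A_0$, the red agents on the remaining nodes of $A\cup B\cup Q$, and the blue agents elsewhere. This is possible because $(|A|-e)+(e+2)+(t-2)=|A|+t$. Suppose that $\vv'\neq\vv$ is an assignment in which every agent who has moved is strictly better off.

In $\vv$, each gray agent is adjacent to all other agents of her type, and her node has the minimum degree $L$. Her utility cannot increase, so she does not move.

In any assignment, a red agent on a node $w$ has utility less than $M/d(w)$. This bound is at most $1/L$ outside $A$, and at most $1/(ML)$ outside $A\cup B$. In $\vv$, the red agents in $A$ have utility at least $1/L$, and those in $B$ have utility at least $1/(ML)$. Hence, $A$ has the same set of occupants in $\vv'$ as in $\vv$, and then so does $B$.

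Next, consider the agents who occupy $Q$ in $\vv$. Each of them has $t-3$ red neighbors in $Q$, $e+2$ in $B$, and $s_0$ in $A_U$, so her utility is
$$
u^*=\frac{t+e-1+s_0}{D}.
$$
In $\vv'$ there are $t+e$ red agents outside $A$, so a red agent on a node $w\notin A$ has at most $t+e-1+|N[w]\cap A|$ red neighbors. Her utility in $\vv'$ is therefore
\begin{itemize}
\item at most $u^*$ if $w\in P\cup U$;
\item at most $(t+e-1+s_1)/(D-1)<u^*$ if $w\in S_1\cup\dots\cup S_m$, by~\eqref{eq:tie}, since $s_1\leq s_0-1$ and $t+e-1+s_0<3t<D$;
\item at most $(2t(t-2)+t+e)/(2tD)\leq(t-1)/D<u^*$ if $w\in S_0$;
\item less than $M/d(w)<1/D<u^*$ if $w\in\Gamma\cup K$.
\end{itemize}
Thus, any agent of $Q$ who moves must move to $X$. But then $S_m\cup\Gamma\cup K$ has no red node in $\vv'$, so a red agent in $X$ has red neighbors only in $B$. Her utility is at most $(e+2)t/(2gD)\leq t/(2D)<u^*$. Hence, no agent of $Q$ moves.

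It follows that every node is occupied by the same type in $\vv$ and $\vv'$, so the two assignments have the same total utility, and the utility of each agent who has not moved is unchanged. The agents who have moved therefore cannot all be strictly better off. This contradiction shows that $\vv$ is a strong equilibrium.

\medskip
\noindent{\bf Part (ii).}
Suppose that $H_0$ has no clique of size $\lambda$, and that $\vv$ is a local equilibrium. Let $p\in P$ be blue, let $x\in U$ be red, and let $f=\rho(U\setminus N[x])$. We have $U\subseteq N[p]$ and $N[x]\setminus N[p]\subseteq A_U\cup K$, and $K$ has no red node by Lemma~\ref{lem:layers}. Hence,
$$
\rho(N[p])-\rho(N[x])\geq f-s_0
\qquad\text{and}\qquad
\nu(N[p])-\nu(N[x])\geq f-s_0-e.
$$
The nodes $p$ and $x$ are adjacent and both have degree $D$. If $f>\mu$, their occupants would have a profitable swap by Lemma~\ref{lem:swap}. So every red node of $U$ has at most $\mu$ red non-neighbors in $U$.

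Among the blocks that contain a red node, take an inclusion-maximal family of pairwise joined blocks, and select one red node from each block of the family. The family corresponds to a clique of $H_0$, so it has at most $\lambda-1$ members. By maximality, every red node of $U$ lies in a block of the family or is a non-neighbor of a selected node. Therefore,
$$
\rho(U)\leq(\lambda-1)(b+\mu)\leq\lambda b-b+\lambda\mu=\lambda b-\sigma<t-\sigma,
$$
which contradicts Lemma~\ref{lem:escape}.
\end{proof}

\begin{corollary}\label{cor:hardness}
For every $k\geq 2$, the following statements hold for $k$-swap games with only strategic agents, even on topologies of diameter two.
\begin{itemize}
\item[(i)] Deciding whether a local equilibrium exists is NP-complete, and so is deciding whether an equilibrium exists.
\item[(ii)] Consider any notion of stability under which every strong equilibrium is stable and every stable assignment is a local equilibrium. Deciding whether a stable assignment exists is NP-hard, and W[1]-hard when parameterized by the number of agents outside the largest type.
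\end{itemize}
\end{corollary}

\begin{proof}
Under any notion as in (ii), the game of Theorem~\ref{thm:hardness} has a stable assignment if and only if $H_0$ has a clique of size $\lambda$, and the parameter is bounded by a function of $\lambda$. This proves (ii), and with it the hardness in (i). Both problems in (i) belong to NP, since an assignment can be checked by examining at most $n^2$ pairs of agents.
\end{proof}

\section{Conclusions and Open Problems}
We have shown that, on general topologies and for any number $k\geq 2$ of types, allowing only neighbors to swap neither guarantees that an equilibrium exists nor makes existence easy to decide. The hardness extends to every stability notion between local and strong equilibrium.

Our construction relies on large cliques and on large differences between degrees. It remains open whether local equilibria always exist on triangle-free graphs, planar graphs, or graphs of maximum degree three. The argument of Lemma~\ref{lem:layers} also needs one type to be an overwhelming majority, so it does not cover games in which all types have the same size. Finally, we have not tried to keep the counterexample small, and it would be interesting to know how few minority agents suffice to rule out local equilibria when $k=2$.

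\end{document}
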